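# Narrow Graph Networks Can Capture a Diffusion Score yet Fail to Represent Its Coarse-Grained Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based diffusion model can generate a molecular ensemble accurately while its zero-time energy defines the wrong Boltzmann distribution. Spatiotemporal Energy Consistency (STEC) addresses this mismatch through the training objective. Here, we construct Gaussian-mixture systems on which no objective can remove it unless the network grows polynomially with the system.

For a family of $n$-site systems whose dense couplings are supplied as pair features, a graph network of constant width and logarithmic depth has mean squared score error $O(n^{-6})$ at every noise level. Yet every network whose sites broadcast $W$ numbers of $b$ bits in each of $L$ layers has average Kullback–Leibler (KL) error at least $c\sqrt{n/(WLb)}-C$ as a potential. For this family, the rate is sharp up to a logarithm. It also forces a large temporal error whenever the spatial and terminal errors are small and $WLb\ll n$.

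For message passing on a prescribed graph of degree three, we obtain a separation with one fixed system of $N$ sites. Polylogarithmic size suffices for its score, while potentials with $WLb\le c\sqrt N/\log N$ have total variation error tending to one. The bounds are asymptotic and use no complexity assumption.

## 1. Introduction

Coarse-grained (CG) molecular dynamics requires a potential $u$ whose Boltzmann distribution $p^u\propto e^{-u}$ matches the mapped atomistic ensemble $q$. Energy-based diffusion models offer one way to obtain it. They fit a path of energies $u_t$ to noised data, use the gradients for generation, and use $u_0$ for simulation [2]. These two uses can disagree, even when generation is accurate [3].

Nie et al. [1] explain the disagreement through an error bound. Under regularity and terminal matching, the KL error of $p^{u_0}$ is at most a spatial score error plus a temporal error. Denoising supervises the first term. Their STEC loss also supervises the second, at about 1.5 times the cost per training step and with the same architecture. Other recent remedies likewise modify the loss [3–6].

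This raises the question of how far a better loss can go. **If a network is large enough to represent the diffusion score, is a comparable network large enough to represent the potential?**

Here, we show that the answer can be no. The relative depth of two wells must compensate for their entropy difference, which for harmonic wells is a difference of log-determinants. In our construction, the score needs this quantity at no noise level. At low noise the wells are too well separated for it to matter, and when they merge it has already decayed. The potential, however, must contain it. Two evaluations of an accurate potential therefore reveal the entropy difference, and a narrow network cannot exchange enough information to compute it.

The argument allows arbitrary computation at each site. It applies after any amount of training, whether by STEC, Fokker–Planck regularization, force matching or relative entropy minimization. The closest earlier lower bounds concern a particular loss [10], combinatorial graph problems [12,13], or oracle access to a matrix [14]. To our knowledge, these are the first size separations between diffusion scores and Boltzmann potentials within one class of graph networks. Appendix A gives further comparisons.

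## 2. Methodology

### 2.1 Diffusion-based Potentials and Network Size

As in [1], let $p_t$ be the law of $\alpha x_0+\sqrt{1-\alpha^2}\,\varepsilon$, where $x_0\sim q$, $\varepsilon$ is standard Gaussian, and $\alpha=\exp(-\frac12\int_0^t\beta)$ for a continuous schedule $\beta>0$ on $[0,1]$. Write $u_t^*=-\log p_t$. A *potential* is a function $u$ with $e^{-u}$ integrable.

Throughout, $n=4m$ is sufficiently large and $\ell=n^8$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

In a *graph network*, site $i$ holds its own coordinates, the time $t$, and any pair features $(G_{ij},G_{ji})_j$. In each of $L$ layers it emits a message of $W$ real numbers. The message is an arbitrary measurable, site-dependent function of its data and the messages it has received. The output is a sum of site readouts of the same kind. We consider two variants:

- In a **global** network, every site receives every message.
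- In a **local** network, each site receives the messages of its neighbors in a prescribed graph.

The network has **size $(W,L,b)$** if rounding all message entries to a fixed set of $2^b$ values changes its output by at most 1 whenever all coordinates lie in $[-2\ell,2\ell]$. A network that already uses $b$-bit messages satisfies this automatically.

Global networks include graph transformers that update node states, such as the architecture of [1] supplied with pair features $G$. Relative coordinates require three extra channels. Networks that also update pair states have effective width proportional to $n$.

### 2.2 A Family of Two-State Systems

Draw $\rho$ uniformly from $[0,\frac12]$. Let $X,Y\in\{\pm1\}^{m\times m}$ consist of independent pairs $(X_{ij},Y_{ij})$ of uniform signs with correlation $\rho$. There is an absolute $\kappa\ge1$ with $\mathbb P(\|X\|>\kappa\sqrt m)\le2e^{-m}$ [17, Theorem 4.4.5]. Set

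$$\delta=\frac1{2\kappa\sqrt m},\qquad A=\delta X,\qquad B=\delta Y^\top,$$

replacing either matrix by zero if its operator norm exceeds 1. Divide the sites into four blocks of size $m$, and define

$$U_\pm=\frac14\begin{pmatrix}0&0&0&I\\A&0&0&0\\0&I&0&0\\0&0&\mp B&0\end{pmatrix}.$$

The pair features are $G=U_+$, and $\mathbb E_G$ denotes the average over this family.

Let $M_\pm$ act on $\mathbb R^{3n}$ as $I-U_\pm$ on the first Cartesian components and as the identity on the others. Let $\mu$ have second Cartesian component $(-1)^i$ at site $i$ and vanish otherwise, so that $|\mu|^2=n$. The target is

$$q_G=\tfrac12q_++\tfrac12q_-,\qquad q_\pm=\mathcal N(\pm\mu,M_\pm M_\pm^\top).\tag{1}$$

Its two states are equally populated and uniformly well conditioned. Their entropy difference is

$$F=\log\det M_+-\log\det M_-.$$

Coarse-graining itself produces this term. Indeed, $q_G$ is the $x$-marginal of the density proportional to

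$$\sum_\pm\exp\left(-\tfrac12|M_\pm^{-1}(x\mp\mu)|^2-\tfrac12|M_\pm^\top w|^2\right),$$

whose two harmonic wells have equal depth.

### 2.3 Separation of Scores from Potentials

We first show that the whole diffusion score has a small representation.

**Theorem 1 (Narrow networks represent the score).** There is a global network $u_t$ of size $(O(1),O(\log n),O(\log n))$, smooth in $(x,\alpha)$, such that for every $G$ in the family and every $t$,

$$\mathbb E_{p_t}|\nabla u_t-\nabla u_t^*|^2\le Cn^{-6}.$$

The KL error of continuous-time reverse diffusion is at most half the $\beta$-weighted integral of this score error, plus the KL divergence of $p_1$ from the Gaussian prior [7, Theorem 1]. For $\beta\equiv8\log n$, this gives $O(n^{-6}\log n)$. No comparably small network is an accurate potential.

**Theorem 2 (Size–error law for potentials).** Consider the family (1).

(a) Every potential given by a global network of size $(W,L,b)$ satisfies

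$$\mathbb E_G D_{\rm KL}(q_G\|p^u)\ge c\sqrt{\frac n{WLb}}-C,\qquad
\mathbb E_G\,{\rm TV}(q_G,p^u)\ge\frac12-C\left(\frac{WLb}n\right)^{1/5}.$$

(b) For every integer $1\le W\le n$, some global network of size $(O(W),O(\log n),O(\log n))$ gives a potential with

$$\mathbb E_G D_{\rm KL}(q_G\|p^u)\le\sqrt{n/W}.$$

At logarithmic depth and precision, bounded KL error thus requires width of order at least $n/\log^2n$, and width $O(n)$ suffices. When $WLb=o(n)$, the average total variation error is asymptotically no better than that of discarding one state. The proofs are in Appendices B.1–B.4.

## 3. Results and Discussions

### 3.1 An Irreducible Temporal Error

With uniform time weights, the excess spatial and temporal losses of STEC are

$$S=\int_0^1\mathbb E_{p_t}|\nabla(u_t-u_t^*)|^2dt,\qquad
T=\int_0^1\mathbb E_{p_t}|\partial_t(u_t-u_t^*)|^2dt.$$

Let $\omega_t=\inf_{a\in\mathbb R}\mathbb E_{p_t}|u_t-u_t^*-a|$. Terminal matching means $\omega_1=0$. As in [1], let $v=-\frac\beta2(x-\nabla u_t^*)$ be the probability-flow velocity and put $K_v^2=\int_0^1\mathbb E_{p_t}|v|^2dt$.

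**Corollary 3 (Floor on the spatiotemporal error).** For the family (1), let $u_t$ be $C^1$ in $(x,t)$, with $u_0$ given by a global network of size $(W,L,b)$. Then

$$\mathbb E_G\left[\omega_1+K_v\sqrt S+\sqrt T\right]\ge c\sqrt{\frac n{WLb}}-C.$$

In particular, if $WLb\le cn$ and $\mathbb E_G[\omega_1+K_v\sqrt S]\le1$, then $\mathbb E_GT\ge cn/(WLb)$. Both statements persist after adding to $u_t$ any $G$-dependent $C^1$ function of $t$, such as a differentiable log-normalizer.

For $\beta\equiv8\log n$, the network of Theorem 1 has $\omega_1+K_v\sqrt S=O(n^{-5/2}\log n)$. The two errors in the bound of [1] therefore make very different demands on the architecture. Constant width makes the spatial error negligible, while controlling both at logarithmic depth and precision requires nearly linear width.

### 3.2 System-Specific Potentials on Sparse Graphs

Theorem 2 concerns transferable models, since a network trained for one $G$ could store the number $F$. For local networks, system-specific training does not remove the obstruction. We show this by turning the couplings into conformational variables.

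A *unit* consists of the $n$ sites above and $2m^2$ two-state *switches*, one for each entry of $s=(X,Y)$. These signs are now hidden, independent and uniform. Given $s$, the switch coordinates $r\sim\mathcal N(\ell s,I)$ and the original coordinates $x\sim q_{G(s)}$ are independent. Averaging over $s$ defines one fixed distribution, and the network receives no pair features.

To build the graph, join each original site through a balanced binary tree of relay sites to the $m$ switches in its row or column of $A$ or $B$. Join blocks 2 and 3, and blocks 4 and 1, by the matchings that appear in $U_\pm$. All Cartesian coordinates not yet specified are independent standard Gaussians. A unit has $\Theta(m^2)$ sites, maximum degree three, and diameter $O(\log m)$.

**Theorem 4 (Separation for one fixed system).** Let $q$ consist of $\nu\ge1$ independent units on disjoint copies of this graph, with $N=\Theta(\nu m^2)$ sites in total.

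(a) A local network of size $(O(1),O(\log^2N),O(\log^2N))$ has mean squared score error at most $C\nu m^{-6}$ at every noise level.

(b) Every potential given by a local network with $WLb\le cm$ satisfies

$$D_{\rm KL}(q\|p^u)\ge c\nu,\qquad {\rm TV}(q,p^u)\ge1-e^{-c\nu}.$$

Taking $\nu=\lceil\log^2m\rceil$ makes the score error vanish, while every local potential with $WLb\le c\sqrt N/\log N$ has total variation error tending to one. The proof is in Appendix B.5.

### 3.3 Scope

The systems are synthetic and are not invariant under rigid motions. Theorem 2 uses dense pair features, so it gives no bound for global attention conditioned only on a sequence. Theorem 4 uses widely separated switch states and a prescribed graph, which is not a distance-cutoff graph.

The results do not conflict with the experiments of [1], where widths of 96–256 exceed the 5–40 CG sites. They limit what can be guaranteed as systems grow at fixed network size.

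## 4. Conclusions

We have shown that the mismatch between diffusion sampling and Boltzmann simulation can be a limit of representation. On an explicit transferable family, constant width captures the score at every noise level. At logarithmic depth and precision, the best potential has average KL error $\sqrt{n/W}$ up to a logarithmic factor, for $C\le W\le cn/\log^2n$. A polynomial separation persists for local networks on one fixed system of bounded degree.

In these examples, the missing quantity is an entropy difference. This suggests pairing temporal supervision with components that can compute such differences, such as trace probes or evolving pair states. Whether a comparable separation holds for short-range systems in three dimensions remains open.

## Appendix A. Related Work

### A.1 Objectives for diffusion energies

Koehler et al. [10] show that ordinary score matching can be statistically inefficient for multimodal targets. Qin and Risteski [11] obtain polynomial guarantees through annealing for well-specified Gaussian mixtures. Temporal regression [1,4], noise-level classification [5] and spatiotemporal contrasts [6] supply further information about mode weights. These works ask whether a loss identifies a good energy. We exhibit classes that contain an accurate score model and no good energy to identify.

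### A.2 Network size and trace estimation

Simulating a network by a communication protocol is an established technique. Loukas [12] uses it for message passing. The closest width bound is that of Yehudai et al. [13], who show that detecting directed 2-cycles requires the product of width, depth, precision and head count to be linear in the number of nodes. That is a worst-case decision problem, whereas Theorem 2 gives an average-case error law for an unnormalized density.

Meyer et al. [14] connect trace estimation from matrix–vector queries to Gap-Hamming communication. We use the related correlation inequality of Hadar et al. [8], including their use of common randomness to shift the base correlation. Theorem 2(b) uses Hutchinson's estimator [9]. Our contributions are the passage from Boltzmann accuracy to communication and the systems on which this obstruction coexists with an easy score at every noise level.

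### A.3 Generation and density evaluation

The distinction between generators and evaluators goes back at least to Kearns et al. [15]. For diffusion models, Chewi et al. [16] reduce density estimation to score estimation with polynomial overhead, under regularity assumptions. Our results show that graph networks cannot in general avoid a polynomial overhead, even if the potential is designed independently of the score model.

## Appendix B. Technical Details

### B.1 Proof of Theorem 1

**Construction.** Put $E_\pm=M_\pm M_\pm^\top-I$. Since $\|U_\pm\|\le\frac14$, we have $\|E_\pm\|\le\frac9{16}$. Also, $E_\pm$ has rank at most $n$ and annihilates $\mu$. The components of $p_t$ are $p_t^\pm=\mathcal N(\pm\alpha\mu,\Sigma_\pm)$, with $\Sigma_\pm=I+\alpha^2E_\pm$.

For $J=\lceil20\log n\rceil$, define

$$P_\pm=\sum_{j=0}^J(-\alpha^2E_\pm)^j,\qquad
e_\pm=\tfrac12(x\mp\alpha\mu)^\top P_\pm(x\mp\alpha\mu),\qquad
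u_t=-\log(e^{-e_+}+e^{-e_-}).\tag{S1}$$

Then $\|P_\pm-\Sigma_\pm^{-1}\|\le n^{-5}$ and $P_\pm\mu=\Sigma_\pm^{-1}\mu=\mu$.

Multiplication by $U_\pm$ or $U_\pm^\top$ takes one layer, as does a sum over sites. Horner's rule therefore evaluates (S1) with constant width and depth $O(J)$. On the box $[-2\ell,2\ell]^{3n}$, all intermediate values and their sensitivities to rounding are polynomial in $n$, because the recursion contracts. Hence $b=O(\log n)$ suffices.

**The omitted determinant.** Let $\Delta=\frac12(\log\det\Sigma_+-\log\det\Sigma_-)$. On the first Cartesian components,

$$E_\pm=-U_\pm-U_\pm^\top+U_\pm U_\pm^\top.$$

The last term is block diagonal and independent of the sign. Thus $\operatorname{tr}E_\pm^j$ is a sum over closed walks, with pauses allowed, on the cycle of four blocks. Only crossings of the edge $\{3,4\}$ depend on the sign. A closed walk of length at most three crosses this edge an even number of times, so the traces agree for $j\le3$. Expanding the logarithm gives

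$$|\Delta|\le n\sum_{j\ge4}\frac{(9\alpha^2/16)^j}{j}\le\frac{n\alpha^8}{16}.$$

With $y=n\alpha^2$, this implies both $|\Delta|\le y/16$ and $|\Delta|\le y^4/n^3$.

**Score error.** Let $\pi_\pm$ be the posterior state probabilities, let $\tilde\pi_\pm\propto e^{-e_\pm}$ be the model probabilities, and put $g_\pm=\Sigma_\pm^{-1}x\mp\alpha\mu$. Then

$$\nabla u_t-\nabla u_t^*=\sum_\pm\tilde\pi_\pm(P_\pm-\Sigma_\pm^{-1})x+(\tilde\pi_+-\pi_+)(g_+-g_-).\tag{S2}$$

The model log-odds differ from the true log-odds by $\Delta$, up to an error of at most $n^{-5}|x|^2$. Shifting the argument of the logistic function by $a$ multiplies its derivative by at most $e^{|a|}$. Therefore

$$|\tilde\pi_+-\pi_+|\le|\Delta|\min\{1,e^{|\Delta|}\pi_+\pi_-\}+n^{-5}|x|^2.\tag{S3}$$

In each state, the coordinate along $\mu$ has law $\mathcal N(\pm\sqrt y,1)$ and is independent of the rest. Hence

$$\mathbb E\,\pi_+\pi_-\le\int\sqrt{p_t^+p_t^-}\le e^{-y/2}.$$

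The first term of (S3) thus has $L^4(p_t)$ norm at most $n^{-3}y^4e^{-7y/64}$. Gaussian moment bounds give $\|g_+-g_-\|_{L^4}\le C\sqrt y$ and $\|x\|_{L^8}\le C\sqrt n$. Hölder's inequality in (S2) yields

$$\|\nabla u_t-\nabla u_t^*\|_{L^2}\le Cn^{-3}y^{9/2}e^{-7y/64}+Cn^{-7/2}\le Cn^{-3}.\qquad\square$$

We record three further estimates used elsewhere. Convexity and the Gaussian KL formula give

$$D_{\rm KL}(p_t\|\mathcal N(0,I))\le C\alpha^2n.\tag{S4}$$

Comparing exponents in (S1) gives $\omega_t\le|\Delta|+Cn^{-4}$. Finally, $\nabla u_t^*=\sum_\pm\pi_\pm g_\pm$ gives $K_v\le C\sqrt n\max\beta$.

### B.2 Communication Cost of the Entropy Difference

**Lemma 5.** We have $|F|\le m$. For every fixed $\rho\in[0,\frac12]$, the mean $\bar F(\rho)=\mathbb E_\rho F$ satisfies $\bar F'(\rho)\ge cm$, and $\operatorname{Var}_\rho F\le C$.

*Proof.* Put $\gamma=1/256$. Block elimination gives

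$$F=f(A,B)=\log\det(I+\gamma BA)-\log\det(I-\gamma BA),$$

so $|F|\le m$. For $\|A\|,\|B\|\le1$, the matrices $Q_\pm=(I\pm\gamma BA)^{-1}$ satisfy $\|Q_\pm-I\|\le1/255$. Differentiation gives

$$\frac{\partial f}{\partial A_{ij}}=\gamma\sum_\pm(Q_\pm B)_{ji},\qquad
\frac{\partial f}{\partial B_{ji}}=\gamma\sum_\pm(AQ_\pm)_{ij},$$

$$\frac{\partial^2f}{\partial A_{ij}\partial B_{ji}}=\gamma\sum_\pm(Q_\pm)_{jj}\bigl(1\mp\gamma(AQ_\pm B)_{ii}\bigr)\ge\gamma.\tag{S5}$$

On this domain, $\|\nabla f\|_{\rm F}^2\le Cm$ and all second partial derivatives are bounded by $C$.

Call $(X,Y)$ *regular* if $\|\delta X\|,\|\delta Y\|\le\frac12$. This fails with probability at most $4e^{-m}$. At a regular pair, moving $(A_{ij},B_{ji})$ anywhere in $[-\delta,\delta]^2$ keeps both norms below 1.

Let $F^{ij,a,a'}$ be the value of $F$ after setting $(X_{ij},Y_{ij})=(a,a')$. This pair of signs has probability $(1+\rho aa')/4$, so

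$$\bar F'(\rho)=\sum_{i,j}\mathbb E_\rho\left[\frac14\sum_{a,a'=\pm1}aa'F^{ij,a,a'}\right].$$

By (S5), the bracket is at least $\gamma\delta^2$ at regular pairs. It is always at least $-m$. Thus

$$\bar F'\ge m^2\left(\tfrac12\gamma\delta^2-4me^{-m}\right)\ge cm.$$

At a regular pair, resampling $(X_{ij},Y_{ij})$ changes $F$ by at most $2\delta(|\partial_{A_{ij}}f|+|\partial_{B_{ji}}f|)+C\delta^2$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}_\rho F\le C(\delta^2m+\delta^4m^2+m^4e^{-m})\le C.\qquad\square$$

Now suppose that Alice holds $X$, Bob holds $Y$, and they interactively exchange at most $k$ bits. Let $P_\rho$ be the joint law of their transcript and public randomness. Hadar et al. [8, Eq. (10), from Theorems 4 and 5] prove a bound that implies, for any number of sign pairs and rounds,

$$D_{\rm KL}(P_\rho\|P_0)\le\rho^2k.\tag{S6}$$

**Lemma 6.** Let $\hat F$ be determined by the transcript. If $\rho$ is uniform on a subinterval of $[0,\frac12]$ of length $\lambda/m$, then for every $R\ge1$,

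$$\mathbb P(|\hat F-F|\le R)\le C\left(\frac R\lambda+\frac{\lambda\sqrt k}m+\frac1{R^2}\right).$$

*Proof.* Let $\rho_0$ be the left endpoint. Start with pairs of correlation $(\rho-\rho_0)/(1-\rho_0)\le2\lambda/m$. Independently overwrite each pair, with probability $\rho_0$, by two copies of a public uniform sign. The resulting correlation is $\rho$.

By (S6) and Pinsker's inequality, the laws of $\hat F$ under $\rho$ and $\rho_0$ differ in total variation by at most $2\lambda\sqrt k/m$. Chebyshev's inequality gives

$$\mathbb P_\rho(|\hat F-F|\le R)\le\mathbb P_{\rho_0}(|\hat F-\bar F(\rho)|\le2R)+\frac{2\lambda\sqrt k}m+\frac C{R^2}.$$

For each value of $\hat F$, the set of $\rho$ with $|\hat F-\bar F(\rho)|\le2R$ has length at most $CR/m$, by Lemma 5. Averaging over $\rho$ proves the claim. $\square$

### B.3 From Potentials to Protocols

The following argument covers both a global network for (1) and a local network on one unit. Write $\Gamma=WLb$.

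Using a public standard Gaussian vector $\xi$, form

$$x^\pm=\pm\mu+M_\pm\xi.$$

For a unit, complete both configurations with the same $r=\ell s+\xi'$ and the same remaining coordinates, again using public Gaussians. Call the full configurations $z^\pm$. By Markov's inequality, both lie in the rounding box with probability at least $1-1/n$.

The *label* of a sample is its state $\pm$, together with $s$ in the case of a unit. Let $\pi$ be the posterior probability, under the target, of the label that generated it. For any constant $a$, possibly depending on the target, set

$$h=u+\log q-a,\qquad h_\pm=h(z^\pm)+\log\pi(z^\pm).$$

The product $q\pi$ is the joint density of configuration and label. At $z^\pm$ it equals $1/\det M_\pm$ times a common factor. Therefore

$$u(z^+)-u(z^-)-F=h_+-h_-.\tag{S7}$$

**Lemma 7.** There is a protocol with $k\le9m\Gamma$ such that, for $3\le R\le m$, its output satisfies $|\hat F-F|\le R$ whenever both configurations lie in the box and $|h_+|+|h_-|\le R-3$.

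*Proof.* Alice simulates blocks 1 and 2, and Bob simulates blocks 3 and 4. In a unit, each also simulates the attached trees and switches. The form of $U_\pm$ shows that each party knows all coordinates and pair features of its own sites exactly.

In every layer, they announce the rounded messages of the $4m$ original sites. This suffices in the local case too, since only the matching edges join the two sides. The two evaluations cost $8m\Gamma$ bits.

Each party then rounds its contribution to the output difference to an integer and announces it modulo $8m$. Let $\hat F$ be the representative of the sum in $[-4m,4m)$.

Before reduction, this sum is within 3 of $u(z^+)-u(z^-)$. Under the stated conditions, (S7) places it within $R$ of $F$. Since $|F|+R\le2m$, reduction leaves it unchanged. The total cost is $8m\Gamma+O(\log m)\le9m\Gamma$. $\square$

A uniformly chosen one of $z^\pm$ is a labelled target sample, provided $\rho=0$ in the case of a unit. Thus an event of target probability $p$ occurs at one or both configurations with probability at most $2p$.

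### B.4 Proofs of Theorem 2 and Corollary 3

**Lower bounds.** Put $\Lambda=\sqrt{m/\Gamma}$. We may assume that $\Lambda$ exceeds a large constant, since the bounds are otherwise trivial.

For $1\le R\le\Lambda$, divide $[0,\frac12]$ into equal intervals of length $\lambda/m$, with $\sqrt{R\Lambda}\le\lambda\le2\sqrt{R\Lambda}$. Applying Lemma 6 on each interval to the protocol of Lemma 7 gives

$$\mathbb P(|\hat F-F|\le R)\le C\left(\sqrt{R/\Lambda}+R^{-2}\right).\tag{S8}$$

First choose $a$ to be a median of $u+\log q_G$, so that $\mathbb E_{q_G}|h|=\omega_0$. The mean of $-\log\pi$ is a conditional entropy of one bit and is at most $\log2$. Hence

$$\mathbb E(|h_+|+|h_-|)\le2\mathbb E_G\omega_0+2\log2.$$

Take $R=c_1\Lambda$, with $c_1$ small enough that the right side of (S8) is at most $\frac14$. By Lemma 7, $|h_+|+|h_-|>R-3$ with probability at least $\frac12$. Consequently,

$$\mathbb E_G\omega_0\ge c\Lambda-C.\tag{S9}$$

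Since $(\log z)_+\le z/e$, we also have

$$\omega_0\le\mathbb E_q|\log(q/p^u)|\le D_{\rm KL}(q\|p^u)+2/e.$$

This proves the KL bound.

For total variation, choose $a$ so that $h=\log(q/p^u)$, and let $\tau>0$. The identity $1-{\rm TV}=\mathbb E_q\min\{1,e^{-h}\}$ gives $\mathbb P(h>\tau)\le{\rm TV}+e^{-\tau}$. Markov's inequality, with $\mathbb E_qe^{-h}=1$ and $\mathbb E\pi^{-1}=2$, controls the lower tails of $h$ and $\log\pi$. Together these give

$$\mathbb P(|h+\log\pi|>2\tau)\le{\rm TV}+4e^{-\tau}.$$

Use Lemma 7 and (S8) with $R=4\tau+3=\Lambda^{1/5}$. Then

$$1-2\mathbb E_G{\rm TV}\le C\Lambda^{-2/5}+8e^{-\tau}+1/n\le C\Lambda^{-2/5}.$$

This proves Theorem 2(a).

**Upper bound.** Let $H=\sum_{j=1}^J(U_-^j-U_+^j)/j$. The logarithmic series gives $|\operatorname{tr}H-F|\le n^{-4}$ and $\|H\|\le2\log(4/3)$.

For independent uniform sign vectors $w_1,\dots,w_W\in\mathbb R^n$, put $\tilde F=W^{-1}\sum_iw_i^\top Hw_i$. It has mean $\operatorname{tr}H$ and variance at most $2\|H\|_{\rm F}^2/W\le n/W$. With $e_\pm$ from (S1) at $t=0$, define

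$$u=-\log\left(e^{-e_+-\tilde F}+e^{-e_-}\right).$$

Storing the sign vectors as site parameters gives a network of the stated size, by the implementation in B.1.

Its Boltzmann distribution is a mixture of $\mathcal N(\pm\mu,P_\pm^{-1})$ with log-odds $\theta=F-\tilde F+O(n^{-4})$. Comparing the joint laws of state and configuration gives

$$D_{\rm KL}(q_G\|p^u)\le\log\cosh(\theta/2)+O(n^{-4})\le\tfrac12|F-\tilde F|+O(n^{-4}).$$

The average over $G$ and the sign vectors is at most $\sqrt{n/W}$. Some fixed choice of the vectors therefore proves Theorem 2(b). $\square$

**Proof of Corollary 3.** The velocity $v$ is smooth in $x$ and has linear growth. Its flow $x_t$ therefore exists and transports $p_0$ to $p_t$. For $h_t=u_t-u_t^*$,

$$h_0(x_0)=h_1(x_1)-\int_0^1(\partial_th_t+v\cdot\nabla h_t)(x_t)\,dt.$$

Subtract a median of $h_1$, take absolute expectations, and apply Cauchy–Schwarz. This gives $\omega_0\le\omega_1+K_v\sqrt S+\sqrt T$.

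The first claim follows from (S9), whose proof did not use integrability of $e^{-u_0}$. The second follows from Jensen's inequality. Adding a function of $t$ leaves $\omega_0$ unchanged, which proves the last claim. $\square$

### B.5 Proof of Theorem 4

**Score network.** It suffices to treat one unit, because squared score errors add. We omit the independent standard Gaussian coordinates, whose energies are represented exactly.

For $\zeta\in[-1,1]^{2m^2}$, let $V_t(x;\zeta)$ be (S1) with $\zeta$ in place of $(X,Y)$ and without the norm truncation. Put $a=\alpha\ell$ and define

$$u_t(r,x)=\sum_e\left(\tfrac12r_e^2-\log\cosh(ar_e)\right)+V_t(x;\zeta),\qquad\zeta_e=\tanh(ar_e).$$

A matrix–vector product is computed by sending entries down one set of trees, multiplying at the switches, and summing up the other set. This takes $O(\log m)$ layers of constant width. Sums over a unit take the same order of depth. The total depth is $O(\log^2m)$.

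For all $\zeta$, we have $\|E_\pm\|\le Cm$ and $\|\partial_{\zeta_e}E_\pm\|\le C$. Values and rounding sensitivities on the box are therefore at most $n^{O(\log n)}$. Thus $b=O(\log^2N)$ suffices for all $\nu$ units together. Moreover, $\nabla_xV_t$, $\nabla_\zeta V_t$ and $\nabla_\zeta\nabla_xV_t$ are bounded everywhere by

$$\Psi(x)=n^{C\log n}(1+|x|)^3.$$

We absorb further polynomial factors of $n$ into $\Psi$.

*Case $a\ge m$.* Let $u_t^s$ be the exact energy conditional on $s$. Since $\nabla u_t^*=\mathbb E[\nabla u_t^s\mid r,x]$, Jensen's inequality gives

$$\|\nabla u_t-\nabla u_t^*\|_{L^2}\le\|\nabla u_t-\nabla u_t^s\|_{L^2}.$$

Outside an event of probability at most $4e^{-m}+2m^2e^{-m^2/8}$, the pair $s$ is regular and $s_er_e\ge a/2$ for all $e$. Then $|\zeta_e-s_e|\le2e^{-m^2}$.

The $r_e$-component of $\nabla u_t-\nabla u_t^s$ is

$$a(s_e-\zeta_e)+a(1-\zeta_e^2)\,\partial_{\zeta_e}V_t.$$

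Off the exceptional event, these components have total norm at most $\Psi e^{-m^2}$. The $x$-component differs from the error in Theorem 1 by at most the same amount. On the exceptional event, the whole error is at most $\Psi$. Theorem 1 and Cauchy–Schwarz give an $L^2$ error of at most $Cn^{-3}$.

*Case $a<m$.* Now $\alpha<m/\ell$, so $\alpha^2\|E_\pm\|\le\frac12$. Both $\nabla_xV_t$ and $\nabla_xu_t^*$ differ from $x$ by at most $C\alpha^2m|x|+\alpha\sqrt n$. Also, $|\nabla_\zeta V_t|\le C\alpha^2m|x|^2$.

For the switches, $\nabla_ru_t^*=r-a\,\mathbb E[s\mid r,x]$, while $\zeta=\mathbb E[s\mid r]$. Write $I$ for mutual information. Pinsker's inequality, the conditional independence of $r$ and $x$ given $s$, and (S4) give

$$\mathbb E\bigl|\mathbb E[s_e\mid r,x]-\zeta_e\bigr|^2\le2I(s;x\mid r)\le2I(s;x)\le C\alpha^2n.$$

Combining these estimates, the $L^2$ error is at most $C\alpha m^4\le Cm^5/\ell\le Cn^{-3}$. This proves (a).

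**Lower bound for one unit.** In Lemma 6, choose constants $R\ge7$ and $\lambda$ so that the first and third terms contribute at most $\frac14$ in total. If $\Gamma\le cm$ for a small enough $c$, the second also contributes at most $\frac14$. Thus, for some $\rho\in[0,\lambda/m]$, the event $\mathcal A=\{|\hat F-F|>R\}$ has probability at least $\frac12$.

The actual unit has $\rho=0$. The likelihood ratio of the signs has second moment $(1+\rho^2)^{m^2}\le e^{\lambda^2}$ under this law. Cauchy–Schwarz therefore gives

$$\mathbb P_0(\mathcal A)\ge\tfrac14e^{-\lambda^2}.\tag{S10}$$

Take $h=\log(q/p^u)$. Comparing the two measures on $\{h>1\}$ and $\{h<-1\}$ gives

$$\mathbb P_q(|h|>1)\le\left(\frac1{1-e^{-1}}+\frac1{e-1}\right){\rm TV}\le3\,{\rm TV}.$$

The signs of $r_e$ and $\mu\cdot x$ recover the label with probability $1-o(1)$. Since $\mathbb E(1-\pi)$ is at most twice the optimal classification error, $\mathbb P(\pi<e^{-1})=o(1)$. Lemma 7 now gives $\mathbb P_0(\mathcal A)\le6\,{\rm TV}+o(1)$. Together with (S10), this proves ${\rm TV}\ge c_0$ for an absolute $c_0>0$.

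**Several units.** A local network on disjoint graphs gives a sum of unit potentials, so $p^u$ is a product measure. Lemma 7 applies to each unit by holding the others at the origin, since their contributions cancel in the output difference. Every factor therefore has total variation error at least $c_0$.

Pinsker's inequality and additivity give $D_{\rm KL}(q\|p^u)\ge2c_0^2\nu$. Each factor also has Hellinger affinity at most $\sqrt{1-c_0^2}$. Affinities multiply, so

$$1-{\rm TV}(q,p^u)\le\int\sqrt{q\,p^u}\le(1-c_0^2)^{\nu/2}.$$

This proves (b). $\square$
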